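# On the dimension of aggregate flow attractors in heterogeneous routing games on acyclic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the aggregate edge flows generated by the logit dynamics in heterogeneous routing games. For every acyclic network with one origin and one destination, we determine the supremum of the Hausdorff dimension of their global attractor, over all games with finitely many populations and $C^1$ non-decreasing delays. The supremum is additive under series composition. A nearly parallel block contributes $0$. Any other block, of cycle rank $m$, contributes $1$ if $m=3$ and $m-1$ if $m\ge4$. The lower bound is obtained by approximating, on every such block, all scalar differential equations of order $m-1$ with constant damping at least $m-1$.

## I. INTRODUCTION

In a routing game, a continuum of users chooses routes in a congested network. If all users perceive the same delays, the game has a convex potential and the logit dynamics is globally stable [4]. If delays depend on the population, the topology matters. Konishi [6] gave a six-edge network with essentially different Wardrop equilibria, and Milchtaich [5] characterized essential uniqueness in terms of nearly parallel networks.

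Cianfanelli and Como [1] proved that the logit dynamics is globally stable on networks with parallel routes and on their series compositions. They asked what happens on other networks. Later work established global stability at large noise, local stability near strict equilibria at small noise, and global stability of monotone separable games [2], [3]. These results do not determine how complicated the long-run flows on a given network can be. Chaos is known for discrete-time learning in routing games [7], but it is caused by large steps and already occurs on two parallel edges.

We measure complexity by the dimension of the global attractor of the aggregate edge flows, which is a single point in the setting of [1]. We compute its supremum on every acyclic two-terminal network. On a block whose flows have $m\ge4$ degrees of freedom, either the attractor is always a point, or its dimension can be arbitrarily close to $m-1$. For instance, adding one edge to a network with $k\ge4$ parallel routes can raise the supremum from $0$ to $k-1$.

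The upper bound uses volume contraction [13] and theorems of Hunt [14] and of Li and Muldowney [15]. The main work is the lower bound. It belongs to the line of realization results that includes Smale's for competitive systems [8] and that of Andrade, Frongillo and Piliouras for matrix games [9]. The use of pole assignment is inspired by Fiedler and Poláčik [10]. Compositions of shears as return maps appear in the work of Turaev [11], and horseshoes of nearly full dimension in that of Duarte [12]. The difficulty here is that the network is prescribed, all delays must increase, and only one dimension may be lost.

Section II describes the model. Section III states the theorem and derives it from three propositions. Section IV gives examples, and Section V concludes. The remaining proofs are in the appendices.

### A. Notation

We write $\dim_H$ for Hausdorff dimension, and $\|\cdot\|$ for the $l_\infty$-norm and its operator norm. Smooth means $C^\infty$. Graphs may have parallel edges. We use $v\to v'$ for one edge and $v\rightrightarrows v'$ for one or more parallel edges.

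## II. MODEL DESCRIPTION

A *network* is a finite acyclic directed multigraph $\mathcal G=(\mathcal N,\mathcal E)$ with origin $o$ and destination $d\ne o$, in which every node and edge lies on an $o$–$d$ path, called a *route*. Let $A_r\in\{0,1\}^{\mathcal E}$ be the incidence vector of route $r$. The differences $A_r-A_{r'}$ span the space $V$ of circulations, whose dimension is the *cycle rank*
$$m=|\mathcal E|-|\mathcal N|+1 .$$

**Definition 1 (Game).** A game on $\mathcal G$ has finitely many populations. Population $p$ has throughput $\tau^p>0$ and $C^1$ non-decreasing delay functions $d^p_e:\mathbb R_+\to\mathbb R_+$.

If $z^p_r$ is the flow of population $p$ on route $r$, the *aggregate edge flow* is $f=\sum_{p,r}z_r^pA_r$. It ranges over the $m$-dimensional polytope $\mathcal F=\tau\operatorname{conv}\{A_r\}$, where $\tau=\sum_p\tau^p$.

### A. Blocks and nearly parallel networks

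A *block* is a network in which no node other than $o$ and $d$ lies on all routes. Every network is a series composition of blocks. A node with one incoming and one outgoing edge can be suppressed by merging the two edges and adding their delays. This changes neither $m$ nor the dynamics, up to a linear identification of flows.

**Definition 2 (Nearly parallel block).** A block is *nearly parallel* if, after all such nodes are suppressed, it has one of the following forms:

- (a) $o\rightrightarrows d$;
- (b) $o\to v\rightrightarrows d$, together with $o\to d$;
- (c) $o\rightrightarrows v\to d$, together with $o\to d$;
- (d) $o\to v\rightrightarrows v'\to d$, together with $o\to d$;
- (e) $o\to v\rightrightarrows v'\to d$, together with $o\to v'$ and $v\to d$.

These are the acyclic versions of the networks in [5]. Every other block has $m\ge3$, as shown in Appendix B.

## III. LOGIT DYNAMICS AND ITS ATTRACTOR

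For positive edge weights $w$, let
$$w_r=\prod_{e\in r}w_e,\qquad Z(w)=\sum_r w_r,\qquad \Pi(w)=\frac1{Z(w)}\sum_r w_rA_r .$$
Fix an inverse noise level $\eta>0$, and put $w^p_e=\exp(-\eta\, d_e^p(f_e))$. The logit dynamics is $\dot z_r^p=\tau^pw_r^p/Z(w^p)-z^p_r$. The aggregate edge flow therefore satisfies the autonomous equation
$$\dot f=\sum_p\tau^p\,\Pi(w^p)-f. \tag{1}$$

**Definition 3 (Attractor).** The *attractor* $\mathcal A$ is the union of the solutions of (1) that lie in $\mathcal F$ for all $t\in\mathbb R$.

Since $\mathcal F$ is compact and forward invariant, $\mathcal A$ is the usual global attractor. For a block $\mathcal G$, define
$$\kappa(\mathcal G)=\begin{cases}0&\text{if }\mathcal G\text{ is nearly parallel},\\ 1&\text{if it is not and }m=3,\\ m-1&\text{if it is not and }m\ge4.\end{cases}$$

**Theorem 1 (Dimension of the attractor).** *Let $\mathcal G$ be an acyclic network with blocks $\mathcal G_1,\dots,\mathcal G_l$, and fix $\eta>0$. Then*
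$$\sup_{\text{games on }\mathcal G}\dim_H\mathcal A=\sum_{i=1}^l\kappa(\mathcal G_i).$$
*The supremum is unchanged if delays are required to be smooth and strictly increasing.*

**Remark 1.** The theorem concerns aggregate flows. The games in the lower bound, including their number of populations, may depend on the accuracy required, and their delays depend on $\eta$. The large-dimensional subsets of $\mathcal A$ that we construct are of saddle type and have small diameter.

The proof has three steps. We first bound the dimension on each block. We then approximate scalar differential equations by (1), and finally find such equations with invariant sets of nearly full dimension.

**Lemma 1 (Volume contraction).** *Let $m\ge2$. Along any solution of (1), the product of the $m-1$ largest singular values of the linearized flow on $V$ is at most $Ce^{-(m-1)t}$ for $t\ge0$, where $C$ depends only on $\mathcal G$.*

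**Proposition 1 (Upper bound).** *On a block $\mathcal G$, the attractor is covered by countably many sets of upper box dimension at most $\kappa(\mathcal G)$. If $\mathcal G$ is nearly parallel, the attractor is a point.*

Both statements are proved in Appendix A. For the converse, consider
$$u^{(n)}+a\,u^{(n-1)}=F(u,\dot u,\dots,u^{(n-2)}), \tag{2}$$
regarded as a vector field in the coordinates $(u_1,\dots,u_n)=(u,\dots,u^{(n-1)})$. Its divergence is $-a$.

**Proposition 2 (Realization).** *Let $\mathcal G$ be a block that is not nearly parallel. Let $n=m-1$, let $a\ge n$, and let $F$ be smooth. For every closed ball $B\subset\mathbb R^n$ and all $\delta,\eta,\tau>0$, there are a game of throughput $\tau$ with smooth strictly increasing delays and a $C^2$ embedding $B\to\mathcal F$ such that:*

1. *the vector field (1) is tangent to the image of $B$;*
2. *its pull-back is within $\delta$ of (2) in $C^1(B)$.*

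The proof is in Appendices B and C.

**Remark 2.** The threshold $a\ge m-1$ is sharp. Take $F$ linear, with no zero characteristic root. An accurate realization then has a fixed point with $m-1$ eigenvalues close to these roots, whose sum is $-a$. Lemma 1 forces $a\ge m-1$. In the same way, the largest possible number of unstable eigenvalues at a fixed point on such a block is exactly $m-2$.

**Proposition 3 (Large invariant sets).** *For $n\ge3$ and $\delta>0$, there are a smooth $F$ and a closed ball $B$ with the following property. Every vector field sufficiently close in $C^1(B)$ to (2) with $a=0$ has a compact invariant set in $B$, with a dense orbit, of Hausdorff dimension greater than $n-\delta$.*

The proof is in Appendix D.

*Proof of Theorem 1.* Consider first a block that is not nearly parallel.

If $m=3$, apply Proposition 2 to $\ddot u+2\dot u=u$. An accurate realization has a saddle. Its unstable curve lies in $\mathcal A$, so $\dim_H\mathcal A\ge1$.

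If $m\ge4$, take $F$ from Proposition 3 with $n=m-1$. For small $a>0$, the conclusion of that proposition holds on a $C^1$-neighbourhood of (2). Speeding up time by the factor $n/a$ and rescaling the coordinates gives an equation of the form (2) with damping $n$. Applying Proposition 2 to it yields a game with $\dim_H\mathcal A>m-1-\delta$.

On a series composition, the logit distribution over routes is the product of the distributions on the blocks, as observed in [1]. Hence (1) is a product system, and $\mathcal A$ is the product of the block attractors. Upper box dimension is subadditive under products, so Proposition 1 gives the upper bound.

Conversely, games of unit throughput on the blocks can be combined into a game on $\mathcal G$. Use one population for each tuple of block populations, with the product of their throughputs. Hausdorff dimension is superadditive under products of compact sets [17], which gives the lower bound. ∎

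## IV. EXAMPLES

In a nearly parallel block, each edge is used by exactly one route or avoided by exactly one route. This gives a quick test in the examples below.

**Example 1 (Konishi's network).** Take $o\to v\rightrightarrows d$ and $o\to v'\rightrightarrows d$, with $k$ and $k'$ parallel edges. If $\min(k,k')=1$, the attractor is always a point. For $k=k'=2$, the network simulated in [1] and [2], the largest dimension is $1$. One more parallel edge raises the supremum to $3$. In general it equals $k+k'-2$ when $k,k'\ge2$ and $k+k'\ge5$.

**Example 2 (One connecting road).** Take $k\ge4$ parallel routes, each consisting of two edges. By [1], the attractor is always a point. Now join the middle nodes of two routes by an edge. The resulting block has cycle rank $k$ and is not nearly parallel. The supremum becomes $k-1$, the full dimension of the original flow polytope.

**Example 3 (One bypass).** Take a series composition of at least two parallel-route networks, each with at least two routes, and suppose its cycle rank is $m_0\ge3$. Adding the edge $o\to d$ raises the supremum from $0$ to $m_0$.

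## V. CONCLUSIONS AND FUTURE WORKS

The contraction of lengths found in [1] extends to nearly parallel blocks. On all other acyclic blocks, $(m-1)$-dimensional volumes contract. Neither this dimension nor the contraction rate can be improved, and for $m\ge4$ the resulting bound on the attractor is sharp.

We have not determined the supremum for a fixed number of populations, for affine delays, or for networks with directed cycles. We also leave open whether it can be approached by transitive sets that attract an open set of initial conditions.

## APPENDIX A: PROOFS OF LEMMA 1 AND PROPOSITION 1

Extend the delays to $C^1$ non-decreasing functions on $\mathbb R$. Then (1) defines a flow on the affine hull of $\mathcal F$.

*Proof of Lemma 1.* Let $X$ be the incidence vector of a random route, drawn from the logit distribution of population $p$. The Jacobian of (1) is $J=-I-M$, where
$$M_{e'e}=\eta\sum_p\tau^p\,(d^p_e)'(f_e)\operatorname{Cov}_p(X_{e'},X_e).$$
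For $\{0,1\}$-valued variables, $|\operatorname{Cov}(X_{e'},X_e)|\le\operatorname{Var}X_e$. Thus $|M_{e'e}|\le M_{ee}$, and
$$\|M\|\le\operatorname{tr}M. \tag{3}$$
The range of $M$ lies in $V$, so its restriction to $V$ has the same trace and also satisfies (3). The linearized flow $\Psi$ on $V$ therefore obeys
$$\det\Psi(t)=e^{-mt-\int_0^t\operatorname{tr}M},\qquad \|\Psi(t)^{-1}\|\le e^{t+\int_0^t\operatorname{tr}M}.$$
The product of the $m-1$ largest singular values is $\det\Psi$ times the Euclidean operator norm of $\Psi^{-1}$. The claim follows by equivalence of norms. ∎

*Proof of Proposition 1.* We treat the three cases separately.

*Nearly parallel blocks.* In forms (a)–(e), each route has an edge used by no other route, and each remaining edge is avoided by exactly one route. Let $z_r=\sum_pz_r^p$. If only $r$ avoids $e$, then $f_e=\tau-z_r$.

For each remaining edge $e$, subtract $d_e^p(f_e)$ from all route costs of population $p$. The choice probabilities do not change, and the cost of each route $r$ becomes a non-decreasing function of $z_r$ alone. After adding a constant, this is a game on parallel edges. Its aggregate dynamics contracts $l_1$-distances at rate $1$ by [1, proof of Proposition 1]. Hence $\mathcal A$ is a point.

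*Blocks with $m\ge4$.* Hunt [14] proved that, if a $C^1$ map locally contracts $k$-dimensional volumes, its compact invariant sets have upper box dimension at most $k$. By Lemma 1, this applies with $k=m-1$ to the time-$t$ map for large $t$.

*Blocks with $m=3$.* In dimension three, the second additive compound of $J$ is conjugate, by a constant matrix [13], to
$$(\operatorname{tr}J)I-J^\top=-(2+\operatorname{tr}M)I+M^\top .$$
By (3), its logarithmic norm with respect to the dual norm is at most $-2$. Li and Muldowney [15] proved that, for a $C^1$ field on Euclidean space with such a uniformly negative bound, every nonempty $\alpha$- or $\omega$-limit set is a single fixed point. Thus every solution in $\mathcal A$ converges backward in time to a fixed point.

By Lemma 1, at most one eigenvalue at a fixed point has non-negative real part. The centre-unstable manifold theorem gives an open neighbourhood of that point and a $C^1$ arc containing all backward orbits that remain in the neighbourhood. Finitely many such neighbourhoods cover the fixed points. The images of the corresponding arcs at times $t\in\mathbb N$ cover $\mathcal A$. ∎

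## APPENDIX B: BLOCKS THAT ARE NOT NEARLY PARALLEL

In this appendix and the next, $\mathcal G$ is a block that is not nearly parallel and has no suppressible node.

A *cut* is the set of edges leaving a node set $\mathcal U$, where $o\in\mathcal U$, $d\notin\mathcal U$, and no edge enters $\mathcal U$. Each route crosses a cut exactly once, and each cut has at least two edges. A *detour* of a route $r$ is obtained by replacing one segment of $r$ with a different path that meets $r$ only at its ends. The union of a route and a detour contains no third route.

**Lemma 2.** *There are a cut with at least three edges, distinct edges $s_0,s_1$ in it, a route $r$ through $s_1$, and two distinct detours $r_0,r_1$ of $r$ through $s_0$.*

*Proof.* Suppose first that an edge $s_0$, in a cut with at least three edges, lies on two routes. Reversing all edges if necessary, we may assume that two paths lead from its head to $d$. Follow the forced path from that head to the first node $v$ of out-degree at least two.

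Choose a route $r$ avoiding $v$. It also avoids $s_0$ and all nodes of the forced path. Extend $s_0$ backward until $r$ is first met. Extend forward from $v$, through two different edges, until $r$ is first met. The backward meeting point lies in $\mathcal U$, and the forward ones lie outside it. We obtain two detours, and take $s_1$ to be the edge of $r$ in the cut.

It remains to exclude the following alternative:

(∗) every edge of every cut with at least three edges lies on only one route.

Assume (∗), fix a topological order, and consider the cuts just before and after an internal node $v$. If $v$ has out-degree at least two, the preceding cut has two edges by (∗). They cannot both enter $v$, because $\mathcal G$ is a block. So $v$ has in-degree one, and the following cut has at least three edges. Call such a node a *split*.

Symmetrically, a node of in-degree at least two is a *merge*. It has out-degree one, the preceding cut has at least three edges, and the following cut has two. Every internal node is a split or a merge, and the two types alternate.

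Suppose that a merge $v$ immediately precedes a split $v'$. If $v\to v'$ is an edge, the edges entering $v$ contradict (∗). Otherwise, exchange $v$ and $v'$ in the order. The split then follows a cut with at least three edges, which is again impossible.

The internal nodes therefore consist of nothing, one split, one merge, or a split followed by a merge. The first three cases give forms (a)–(c). In the last case, $o$ has two outgoing edges and $d$ has two incoming edges. This gives (d) if $o\to d$ is an edge, and (e) otherwise. All cases contradict the assumption on $\mathcal G$. ∎

Fix this configuration, and define
$$\varphi(x)=x_{s_0}+x_{s_1},\qquad \sigma(x)=\tfrac12(x_{s_0}-x_{s_1}),\qquad W=V\cap\ker\varphi\cap\ker\sigma .$$
Since the cut has a third edge, $\varphi$ and $\sigma$ are independent on $V$. Thus $\dim W=m-2$. Put
$$c_i=A_{r_i}-A_r,\qquad c_\sigma=\tfrac12(c_0+c_1),\qquad b=\tfrac12(c_1-c_0).$$
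Then $\sigma(c_\sigma)=1$, $\varphi(c_\sigma)=0$, and $0\ne b\in W$. In particular, $m\ge3$.

For $\mathcal S\subseteq\mathcal E$, write $\partial_{\mathcal S}=\prod_{e\in\mathcal S}\partial/\partial w_e$.

**Lemma 3.** *If a linear functional $\psi$ on $\mathbb R^{\mathcal E}$ does not vanish on $V$, then $\partial_{\mathcal S}(\psi\circ\Pi)\not\equiv0$ for every $\mathcal S$.*

*Proof.* We first show that $Z$ is irreducible. It has degree one in each variable. A nontrivial factorization would therefore partition $\mathcal E$ into nonempty sets $\mathcal E',\mathcal E''$ such that $(r'\cap\mathcal E')\cup(r''\cap\mathcal E'')$ is a route for all routes $r',r''$.

Taking $r''$ to avoid a given internal node shows that $r'\cap\mathcal E'$ has equal in-degree and out-degree there. Hence each route lies entirely in one part. Taking one route in each part would make their union a route, which is impossible.

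Now write $\psi\circ\Pi=Z_\psi/Z$, where $Z_\psi=\sum_{r'}\psi(A_{r'})w_{r'}$. By induction on $j=|\mathcal S|$,
$$Z^{j+1}\,\partial_{\mathcal S}(Z_\psi/Z)\equiv(-1)^jj!\;Z_\psi\prod_{e\in\mathcal S}\partial_eZ\pmod Z .$$
The polynomial $Z$ does not divide $\partial_eZ$, which is nonzero and independent of $w_e$. If $Z$ divided $Z_\psi$, the quotient would be constant, and $\psi$ would be constant on routes. Since $Z$ is prime, the right-hand side is nonzero modulo $Z$. ∎

A *response* is a map, defined near $0\in V$, of the form
$$h(x)=\Pi\big((w_e(x_e))_e\big)-\Pi\big((w_e(0))_e\big)\in V,$$
where each $w_e$ is smooth and positive, with $w_e'(0)<0$. Responses describe populations with increasing delays. The next lemma shows that this monotonicity imposes no linear inequality on any homogeneous Taylor term of $\varphi\circ h|_W$.

**Lemma 4.** *Let $j\ge1$, and let $\ell$ be a linear functional on homogeneous polynomials of degree $j$ on $W$. Suppose that $\ell$ is non-negative on the degree-$j$ Taylor term of $\varphi\circ h|_W$ for every response $h$. Then $\ell=0$.*

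*Proof.* Put $P=\varphi\circ\Pi$. By continuity, the hypothesis also holds for weights with $w_e'(0)\le0$. We show that $\ell$ vanishes on all monomials in the edge coordinates.

*Step 1: repeated variables.* Let $x^\alpha$ have degree $j$ and support $\mathcal S$. Fix positive weights $\omega$. Take $w_e=\omega_e+t_ex_e^{\alpha_e}$ for $e\in\mathcal S$, and $w_e=\omega_e$ otherwise. Here $t_e\le0$ if $\alpha_e=1$, while $t_e$ is unrestricted if $\alpha_e\ge2$.

The degree-$j$ term equals $\partial_{\mathcal S}P(\omega)\big(\prod_{e\in\mathcal S}t_e\big)x^\alpha$ plus monomials of smaller support. Those monomials necessarily contain a repeated variable. Induction on $|\mathcal S|$, using Lemma 3 and the unrestricted sign, shows that $\ell$ vanishes on every monomial with a repeated variable. For the remaining monomials $x^{\mathcal S}=\prod_{e\in\mathcal S}x_e$, we obtain
$$(-1)^j\,\partial_{\mathcal S}P(\omega)\,\ell(x^{\mathcal S})\ge0\qquad\text{for all }\omega>0. \tag{4}$$

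*Step 2: ordering the edges.* Partition $\mathcal E$ into classes $\mathcal E_1,\mathcal E_2,\dots$, listed as follows:

- first $\{s_0,s_1\}$, and then the rest of the cut;
- the edges entering $v$, for each $v\in\mathcal U\setminus\{o\}$ in reverse topological order;
- the edges leaving $v$, for each $v\notin\mathcal U\cup\{d\}$ in topological order.

These classes have two properties.

(i) On $W$, the sum $\sum_{e\in\mathcal E_i}x_e$ is zero or is a sum of coordinates from earlier classes. This follows from flow conservation.

(ii) For $e\in\mathcal E_i$, we have $\partial_eP=\mu_eP_i$, where the function $P_i$ is common to the class and $\mu_e>0$ depends only on weights in later classes.

To verify (ii), let $Z^-_e$ be the total weight of the paths from $o$ to the tail of $e$. Let $Z_e^+$ be the total weight of the paths from its head to $d$. For the three kinds of classes, take $\mu_e=Z_e^-Z_e^+$, $Z_e^-$ and $Z_e^+$, respectively. These involve only later classes. The value of $\varphi$ on a route depends only on the class of its cut edge. Hence both $\partial_eZ/\mu_e$ and $\partial_eZ_\varphi/\mu_e$ are the same for all $e$ in a class, which proves (ii).

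*Step 3: distinct variables.* Suppose that $\ell(x^{\mathcal S})\neq0$ for some $\mathcal S$, and choose $\mathcal S$ to minimize the sum of its class indices. Let $e\in\mathcal S$ have the largest index $i$, and put $\mathcal S'=\mathcal S\setminus\{e\}$. Property (i), minimality and Step 1 give
$$\sum_{e'\in\mathcal E_i\setminus\mathcal S'}\ell(x^{\mathcal S'}x_{e'})=0. \tag{5}$$
By (ii), $\partial_{\mathcal S'}\partial_{e'}P=\mu_{e'}\,\partial_{\mathcal S'}P_i$. By Lemma 3, we can choose $\omega>0$ with $\partial_{\mathcal S'}P_i(\omega)\ne0$. Then (4) shows that the terms of (5) are all non-negative or all non-positive. They must all vanish, contradicting the choice of $\mathcal S$. ∎

## APPENDIX C: PROOF OF PROPOSITION 2

By approximation, we may assume that $a>n$ and that $F$ is a polynomial of degree at most $k$, with $k\ge1$. Choose $c_\varphi\in V$ with $\varphi(c_\varphi)=1$ and $\sigma(c_\varphi)=0$. Let $\pi$ be the projection onto $W$ along $c_\sigma$ and $c_\varphi$.

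**Step 1: an interior mixture.** The *jet* of a response $h$ consists of $Dh(0)\in\operatorname{End}(V)$ and the Taylor terms of $\varphi\circ h|_W$ of degrees $2,\dots,k+1$. Let $\mathcal K$ be the convex cone generated by these jets. We claim that its interior meets the subspace
$$\mathcal L=\{(N,0,\dots,0):\ \varphi N|_W=0\}.$$

Let $\ell=(\ell_1,\dots,\ell_{k+1})$ be a linear functional that is non-negative on $\mathcal K$. If $h(x)$ is a response, so is $h(\rho x)$ for $\rho>0$. Letting $\rho\to\infty$ shows that the highest nonzero component of $\ell$ is itself non-negative on all jets. By Lemma 4, $\ell_j=0$ for $j\ge2$.

The span of the derivatives $Dh(0)$ contains every map $x\mapsto x_e\,\partial_e\Pi(\omega)$. For fixed $e$, the vectors $\partial_e\Pi(\omega)$ span $V$, by Lemma 3. These maps therefore span $\operatorname{End}(V)$. It follows that no nonzero functional vanishes on $\mathcal K$, so $\mathcal K$ has nonempty interior.

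If $\mathcal L$ missed this interior, some nonzero $\ell$ would be non-negative on $\mathcal K$ and zero on $\mathcal L$. Its only nonzero component, $\ell_1$, would factor through $N\mapsto\varphi N|_W$. This contradicts Lemma 4 with $j=1$, and proves the claim.

The linear map $N\mapsto\pi N|_W$ sends $\mathcal L$ onto $\operatorname{End}(W)$. Since $b\neq0$, we can choose $(N,0,\dots,0)\in\mathcal L\cap\operatorname{int}\mathcal K$ so that the pair $(\pi N|_W,b)$ is controllable.

The functional $\gamma(N)=\sigma(Nc_\sigma)-\operatorname{tr}N$ is non-negative on $\mathcal K$ by (3), because $\|c_\sigma\|\le1$ and $|\sigma(x)|\le\|x\|$. It is nonzero, since $\gamma(-I)=n$, and hence it is positive on the interior. Multiply $N$ by a positive constant so that $\gamma(N)=a-n$. Put $L=N-I$ and $L_W=\pi L|_W$. Then $(L_W,b)$ is controllable, and
$$\operatorname{tr}L_W+\varphi(Lc_\varphi)=\operatorname{tr}L-\sigma(Lc_\sigma)=-a. \tag{6}$$

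**Step 2: the populations.** Let $Q=Q_0+\dots+Q_k$ be a polynomial on $W$, written in homogeneous parts. It will be chosen in Step 4.

The interior point $(N,0,\dots,0)$ is a strictly positive combination of the jets of finitely many responses $h^p$, and these jets can be chosen to span the jet space. Hence there are coefficients $\tau^p(\varepsilon)$, polynomial in $\varepsilon$ and positive near $\varepsilon=0$, for which $\sum_p\tau^p(\varepsilon)h^p$ has jet
$$\big(N+\varepsilon^kc_\varphi\,(Q_1\circ\pi),\ \varepsilon^{k-1}Q_2,\ \dots,\ \varepsilon Q_k,\ 0\big).$$
Set $H_\varepsilon(x)=\sum_p\tau^p(\varepsilon)h^p(x)-x$. Then $DH_\varepsilon(0)=L+O(\varepsilon)$, and for $\zeta\in W$,
$$\varphi\big(H_\varepsilon(\varepsilon\zeta)\big)=\varepsilon^{k+1}\big(Q(\zeta)-Q_0\big)+O(\varepsilon^{k+2}). \tag{7}$$

Add two populations, $i=0,1$, each of throughput $\varepsilon^{-k}$. With $\theta=\varepsilon^{2k+1}$, give population $i$ the weights
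$$w_e=\begin{cases}(1-2x_e)/(1+2x_e),&e=s_i,\\ 1-\theta x_e,&e\in(r\cup r_i)\setminus\{s_i\},\\ \theta(1-x_e),&\text{otherwise}.\end{cases}$$
Their responses are smooth in $(x,\theta)$, including at $\theta=0$. At that value, population $i$ uses only $r$ and $r_i$, and chooses the route through $s_i$ with probability $\frac12-x_{s_i}$. The sum of the two responses is then
$$-x_{s_0}c_0+x_{s_1}c_1=-2\sigma(x)c_\sigma+\varphi(x)b .$$

Summing over all populations, define
$$f^\circ=\sum_p\tau^p\,\Pi(w^p(0))-\varepsilon^{k+1}Q_0\,c_\varphi .$$
For small $\varepsilon>0$, this is a flow with the correct throughput, and its entries are bounded below by a positive constant.

On a small interval around $f_e^\circ$, of length independent of $\varepsilon$, set $d_e^p(f_e)=-\eta^{-1}\log w_e^p(f_e-f_e^\circ)$. Extend this to a smooth strictly increasing function on $\mathbb R_+$. To make all delays positive, number the nodes in topological order and add to each edge the same large multiple of the difference between its endpoint numbers. This adds the same constant to every route. The total throughput can afterwards be set to $\tau$ by changing the unit of flow.

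In the variable $x=f-f^\circ$, equation (1) becomes
$$\dot x=H_\varepsilon(x)+\varepsilon^{-k}\big(\varphi(x)b-2\sigma(x)c_\sigma\big)+\varepsilon^{k+1}\big(Q_0c_\varphi+R(x,\varepsilon)\big),$$
where $R$ is smooth and $R(0,\varepsilon)=0$.

**Step 3: removing one dimension.** Substitute
$$x=\varepsilon\zeta+\varepsilon^{k+1}(Uc_\varphi+Sc_\sigma),\qquad\zeta\in W .$$
Using (7), we obtain on bounded sets
$$\begin{aligned}\dot\zeta&=L_W\zeta+Ub+O(\varepsilon),\\ \dot U&=Q(\zeta)+\varphi(Lc_\varphi)U+\varphi(Lc_\sigma)S+O(\varepsilon),\\ \varepsilon^k\dot S&=\sigma(L\zeta)-2S+O(\varepsilon).\end{aligned}$$
By Taylor's formula, all remainders are smooth in $(\zeta,U,S,\varepsilon)$, including at $\varepsilon=0$.

We use Fenichel's theorem in the following form [16]. Consider a smooth system $S'=g(Y,S,\varepsilon)$, $Y'=\varepsilon G(Y,S,\varepsilon)$, with $S$ scalar. Suppose that, at $\varepsilon=0$, we have $g=0$ and $\partial_Sg<0$ on a smooth graph $S=S_0(Y)$. Over any closed ball, this graph continues for small $\varepsilon$ to a locally invariant graph that is jointly $C^2$ in $(Y,\varepsilon)$.

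The theorem applies in the time variable $t/\varepsilon^k$, with $Y=(\zeta,U)$ and $S_0=\sigma(L\zeta)/2$. In the original time, the vector field on the invariant graph converges in $C^1$ to
$$\dot\zeta=L_W\zeta+Ub,\qquad \dot U=Q(\zeta)+\varphi(Lc_\varphi)U+\tfrac12\varphi(Lc_\sigma)\sigma(L\zeta). \tag{8}$$
Since $x=O(\varepsilon)$ on the graph, it embeds in $\mathcal F$.

**Step 4: choosing $Q$.** By controllability, there is $\lambda\in W^*$ with $\lambda L_W^ib=0$ for $0\le i<n-2$ and $\lambda L_W^{n-2}b=1$. The functions
$$u_i=\lambda L_W^{i-1}\zeta\quad(1\le i<n),\qquad u_n=\lambda L_W^{n-1}\zeta+U$$
are linear coordinates. In them, (8) gives $\dot u_i=u_{i+1}$ for $i<n$, while $\dot u_n$ is $Q(\zeta)$ plus a linear function independent of $Q$.

The coefficient of $u_n$ in that function is the divergence of (8), which equals $-a$ by (6). Since $u_1,\dots,u_{n-1}$ are coordinates on $W$, we can choose $Q$ of degree at most $k$ so that $\dot u_n=F(u_1,\dots,u_{n-1})-au_n$. Taking $\varepsilon$ small completes the proof. ∎

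## APPENDIX D: PROOF OF PROPOSITION 3

Let $q=n-1\ge2$. A *shear along* $\beta\in\mathbb R^q\setminus\{0\}$ is a map $y\mapsto y+g(y)\beta$, where $g$ is smooth and constant in the direction $\beta$.

**Step 1: a horseshoe.** Fix an integer $K\ge2$, and put $\mu=1/(4K)$ and $\lambda=(4K)^{q-1}$. Write $y=(y_1,\bar y)$. Divide $[-1,1]$ into $K^{q-1}$ equal intervals, with centres $\alpha_j$. Divide $[-1,1]^{q-1}$ into $K^{q-1}$ equal cubes, with centres $\gamma_j$. On the disjoint slabs
$$\Delta_j=\{|y_1-\alpha_j|\le2/\lambda,\ \|\bar y\|\le1\}\subset[-1,1]^q,$$
define
$$T(y)=\big(\lambda(y_1-\alpha_j),\ \gamma_j+\mu\bar y\big).$$

This map extends to a composition of shears and a matrix in $SL(q,\mathbb R)$. First apply $\operatorname{diag}(\lambda,\mu,\dots,\mu)$. Next add $\gamma_j$ to $\bar y$, using $q-1$ shears that depend on $y_1$. Finally subtract $\lambda\alpha_j$ from $y_1$, using a shear that depends on $\bar y$. At each stage, the required constants are prescribed on disjoint compact sets, so they extend to smooth functions.

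Let $\widetilde T=T+E$, where $E$ is sufficiently small in $C^1$. For any sequence $(j_i)_{i\in\mathbb Z}$, an orbit with $y^i\in\Delta_{j_i}$ is a solution of
$$y^i_1=\alpha_{j_i}+\lambda^{-1}\big(y_1^{i+1}-E_1(y^i)\big),\qquad \bar y^{\,i+1}=\gamma_{j_i}+\mu\bar y^{\,i}+\bar E(y^i).$$
The right-hand sides define a contraction of $\prod_i\Delta_{j_i}$ in the supremum metric. Each sequence therefore codes exactly one orbit. These orbits form a compact set $\Gamma$, on which $\widetilde T$ is conjugate to the full shift on $K^{q-1}$ symbols.

On each slab, $\widetilde T$ multiplies distances by a factor between $1/(8K)$ and $2\lambda$. Choose $\varrho_0>0$ smaller than all gaps between the slabs and all gaps between their images. The points of a subset of $\Gamma$ of diameter $\varrho<\varrho_0$ share at least $\log(\varrho_0/\varrho)/\log(2\lambda)$ symbols at non-negative times. They also share at least $\log(\varrho_0/\varrho)/\log(8K)$ symbols at negative times.

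The uniform Bernoulli measure of such a subset is thus at most $(\varrho/\varrho_0)^{D_K}$, where
$$D_K=\frac{(q-1)\log K}{\log(2\lambda)}+\frac{(q-1)\log K}{\log(8K)} .$$
The mass distribution principle [17] gives $\dim_H\Gamma\ge D_K$. Since $D_K\to1+(q-1)=q$, we can fix $K$ with $D_K>q-\delta$.

**Step 2: a periodic orbit.** Let $G$ be a smooth non-negative convex function that vanishes exactly on $[-1,2]$. The equation $\ddot u=-G'(u)$ has a periodic solution with $u(t)=t$ on $[-1,2]$. Differentiating $n-2$ times shows that this solution satisfies an equation
$$u^{(n)}=F_0(u_1,\dots,u_{n-1}),$$
where $F_0=0$ whenever $u_1\in[-1,2]$. During each period, the solution crosses the strip $0\le u_1\le1$ once with $u_2=1$ and once with $u_2=-1$.

Take local sections $\Sigma_0\subset\{u_1=0\}$ and $\Sigma_1\subset\{u_1=1\}$ at the first crossing. For $\rho>0$, use the coordinates
$$y=(u_2-1,u_3,\dots,u_n)/\rho .$$
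The vector field has divergence zero. Hence the transition from $\Sigma_1$ to $\Sigma_0$ along the rest of the orbit preserves the flux form $u_2\,du_2\wedge\dots\wedge du_n$. Its derivative $\Lambda$ at $y=0$ therefore lies in $SL(q,\mathbb R)$. As $\rho\to0$, the transition converges to $\Lambda$ in $C^1$ on bounded sets of $y$.

**Step 3: producing $\Lambda^{-1}T$.** There is an integer $\nu$ such that, for every basis of $\mathbb R^q$, the map $\Lambda^{-1}T$ is a composition of $\nu$ shears along basis vectors. Indeed, Gaussian elimination writes every element of $SL(q,\mathbb R)$ as a product of a bounded number of elementary shears. Moreover, every shear is conjugate under $SL(q,\mathbb R)$ to one along the first basis vector.

Choose a real companion matrix $\Omega$ whose eigenvalues are simple, symmetric about $0$, and contained in $2\pi\mathrm i\nu\mathbb Z$. Then $\operatorname{tr}\Omega=0$ and $e^{\Omega/\nu}=I$. The zero trace means that $\dot y=\Omega y$ has the form
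$$\dot y_i=y_{i+1}\quad(i<q),\qquad \dot y_q=g(t,y_1,\dots,y_{q-1}). \tag{9}$$
The last coordinate vector $\mathbf e_q$ is cyclic for $\Omega$. We can therefore select a basis among the vectors $e^{-t\Omega}\mathbf e_q$ with $0<t<1/\nu$. By periodicity, every basis vector occurs in each interval $((j-1)/\nu,j/\nu)$.

Interrupt the linear flow at one time $t_j$ in each such interval, and apply a shear $\Theta_j$ along $\mathbf e_q$. The resulting time-one map is the composition, in order, of the maps $e^{-t_j\Omega}\Theta_je^{t_j\Omega}$. Each of these can be any shear along any basis vector. Their composition can thus be made equal to $\Lambda^{-1}T$.

Replace each $\Theta_j$ by a smooth pulse in the last equation of (9). After time is rescaled by the pulse length, continuous dependence on parameters shows that the transition across the pulse tends to $\Theta_j$ in $C^1$ on compact sets as that length tends to zero. Also switch off $g$ smoothly on short intervals at $t=0$ and $t=1$. We obtain a smooth $g$, supported in $0<t<1$, for which the time-one map of (9) is arbitrarily $C^1$-close to $\Lambda^{-1}T$ on $[-1,1]^q$.

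**Step 4: the autonomous equation.** Let $\chi$ be smooth, equal to $1$ near $1$, and equal to $0$ on $(-\infty,0]$. Define
$$F=F_0+\rho\,\chi(u_2)\,g(u_1,y_1,\dots,y_{q-1}).$$
This function depends only on $u_1,\dots,u_{n-1}$, and it leaves the transition from $\Sigma_1$ to $\Sigma_0$ unchanged.

Between $\Sigma_0$ and $\Sigma_1$, use $u_1$ as time. For bounded $y$ and small $\rho$, the equation for $y$ is (9) with its right-hand side divided by $1+\rho y_1$. For small $\rho$, the return map to $\Sigma_0$ is therefore close enough to $T$ for Step 1 to apply.

Choose a ball $B$ whose interior contains all the orbit segments involved. Every vector field sufficiently close in $C^1(B)$ also has a return map to which Step 1 applies. The orbits through its set $\Gamma$ form a compact invariant set with a dense orbit. This set contains a $C^1$-diffeomorphic copy of $\Gamma\times[0,1]$, so its Hausdorff dimension is at least $D_K+1>n-\delta$. ∎
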